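# Block E-values and Knockoffs for Variable Selection in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal sufficient state of a Markov decision process (MDP) is the smallest set of state variables that determines both the mean reward and its own evolution. The existing false discovery rate (FDR) guarantee for selecting it covers one step of an iterative search, run on a thinned sample from a stationary, rapidly mixing process. We give a procedure that controls the FDR of the final selection in finite samples, together with the type-I error of a core subset. It needs neither stationarity nor a mixing rate. In sparse stationary linear systems with $d$ variables and $n$ transitions, the core recovers the minimal sufficient state from signals of order $\sqrt{(\log d)/n}+\min_K\{K/n+\beta(K)\}$, where $\beta(K)$ is the mixing coefficient. The costs of dimension and temporal dependence therefore add, whereas they multiply in earlier guarantees. A matching lower bound shows that no procedure with FDR control can improve this order.

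*Keywords:* Reinforcement learning, Variable selection, E-values, False discovery rate control, Minimax optimality

## 1 Introduction

Offline reinforcement learning (RL) is often carried out with a state that records far more than the decision problem needs. Ma et al. (2023) formalized the part that is needed as the *minimal sufficient state*, and proposed the sequential knockoffs (SEEK) algorithm to find it. Given $N$ trajectories of length $T$, SEEK thins the $n=NT$ transitions into $K$ subsets, runs an iterative knockoff search on each, and takes a vote with threshold $\alpha$. For a stationary, exponentially $\beta$-mixing MDP, their Theorem 1 bounds the FDR of *one* step on *one* subset by

$$
qe^{\epsilon}+\mathbb P\Big(\max_{j\in\mathcal H_0}\widehat{\mathrm{KL}}_j>\epsilon\Big)+O\Big\{\frac nK\,\beta(K)\Big\}.\tag{1}
$$

Here $q$ is the target level and $\widehat{\mathrm{KL}}_j$ measures the error of the knockoffs.

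For the final output, their Theorem 2 gives a type-I error of order $d_0^2q/\alpha$, where $d_0$ is the dimension of the minimal sufficient state. Their Theorem 4 treats linear systems with sparsity $d_*$, and needs signals much larger than $\sqrt{d_*K\log(dn/K)/n}$.

We introduce a different procedure, based on block e-values and knockoffs (BEAK), with stronger guarantees.

(i) **Error control for the final output** (Theorem 1). The FDR and type-I error bounds have leading term $q$, with no factor $d_0^2/\alpha$. Stationarity is not assumed. In the format of (1), the factor $e^\epsilon$ disappears and $n/K$ is replaced by its square root (Corollary 1).

(ii) **Exact recovery from weaker signals** (Theorem 2). The factors $\sqrt{d_*}$ and $\sqrt K$ are both removed from the leading term of the signal requirement.

(iii) **Optimality** (Theorem 3 and Corollary 2). A lower bound, valid for every mixing profile, matches this requirement under sparsity and sample size conditions.

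**Table 1.** Order of the signal strength required in sparse linear systems. The last column is optimal under the conditions of Corollary 2.

| Mixing assumption | Ma et al. (2023) | This paper |
|---|---|---|
| $\beta(k)\le e^{-k/\tau}$, $1\le\tau\le n$ | $\sqrt{d_*\tau\log n\,\log(dn/K)/n}$ | $\sqrt{(\log d)/n}+\min\{\tau\log(en/\tau),T\}/n$ |
| $\beta(k)\le k^{-r}$ | $\sqrt{d_*n^{1/(r-1)}\log(dn/K)/n}$, for $r>2$ | $\sqrt{(\log d)/n}+\min\{n^{-r/(r+1)},1/N\}$, for $r>0$ |
| None | No guarantee | $\sqrt{(\log d)/n}+1/N$ |

The paper is theoretical. We report no experiments and have not optimized constants.

### 1.1 Related Work

Model-X knockoffs are due to Candès et al. (2018), and the KL term in (1) to Barber et al. (2020). Besides SEEK, the closest method is the time series knockoff procedure of Chi et al. (2021). It thins the data, merges the subsets through e-values, and bounds the FDR for a single response with a mixing remainder of order $n\beta(K)$. Shi and Shah (2026) allow nonstationarity and obtain an asymptotic test of a single Granger hypothesis under rate conditions on two regressions. Neither paper treats a search whose responses are chosen by earlier selections.

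Mixing is known to enter only lower-order terms in some estimation problems, including regression (Ziemann et al., 2023) and mean estimation (Mirzaei et al., 2025). Barber and Pananjady (2025) showed that a quantity of the form $\min_K\{K/n+\beta(K)\}$ governs the coverage loss of split conformal prediction. We find that it also governs selection in MDPs, with no factor that depends on the dimension.

Several of our ingredients are borrowed. Betting e-values are developed by Waudby-Smith and Ramdas (2024), and for model-X testing by Shaer et al. (2023) and Grünwald et al. (2024). Alternating blocks are classical (Yu, 1994), and Agarwal and Duchi (2013) condition on a delayed past in place of coupling. Residual products, and the idea of hiding information in a continuous coordinate to prove hardness, come from Shah and Peters (2020). Our selection step combines sequential rejection (Goeman and Solari, 2010) with an extension of e-BH (Wang and Ramdas, 2022) that is an instance of e-closure (Xu et al., 2025).

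To these we add a truncation correction shared by all tests, a flow rule that accounts for cascades of false selections, and the MDP used in the lower bound.

### 1.2 Organization of the Paper

Section 2 sets up the problem and Section 3 describes the procedure. Section 4 states the results. The proofs of those results are in the Supplementary Materials.

## 2 Preliminaries: Minimal Sufficient State and Challenges for Error Control

We observe $N$ trajectories of a time-homogeneous MDP with states $\mathbf S_t\in\mathbb R^d$, actions $A_t$ in a finite set $\mathcal A$, and rewards $R_t$. Each trajectory contributes $T$ tuples $(\mathbf S,A,R,\mathbf S')$.

Following Ma et al. (2023), a set $G\subseteq[d]$ is *sufficient* if $\mathbb E(R\mid\mathbf S,A)$ depends only on $(\mathbf S_G,A)$, and $\mathbf S'_G$ is independent of $\mathbf S_{G^c}$ given $(\mathbf S_G,A)$. Let $G_M$ be a sufficient set of smallest size $d_0$, and let $\mathcal H_0=[d]\setminus G_M$. The FDR of a selection $\widehat G$ is $\mathbb E\{|\widehat G\setminus G_M|/(|\widehat G|\vee1)\}$. Its type-I error is $\mathbb P(\widehat G\not\subseteq G_M)$.

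For $1\le k<T$, let $\beta(k)$ be the $\beta$-mixing coefficient of $\{(\mathbf S_t,A_t,R_t)\}$ at lag $k$ (Bradley, 2005). It is the supremum over $t$ of the expected total variation distance between the law of the process from time $t+k$ onwards and its conditional law given the process up to time $t$. We set $\beta(T)=0$, because tuples more than $T$ positions apart lie in different trajectories.

There are two difficulties. First, thinning leaves each knockoff filter with only $n/K$ observations. Second, errors cascade: a falsely selected variable becomes a response, and the null variables that drive it are selected in turn. Lowering the level of the knockoff filter does not resolve the second difficulty.

**Proposition 1.** *Run SEEK with the knockoffs+ threshold and $q\le 1/(2d_0)$. If its first step has FDR at most $q'$ on every subset, then its output is empty with probability at least $1-2q'/\alpha$.*

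*Proof.* A nonempty knockoffs+ selection has at least $1/q\ge2d_0$ elements, so at least half of them are null. Hence the first step is nonempty with probability at most $2q'$. An empty first step ends the search on that subset. Markov's inequality, applied to the number of subsets with a nonempty first step, finishes the proof. ∎

Thus, when $d_0^2q\to0$ and the remainders in (1) vanish, the version of SEEK covered by the type-I error bound of Ma et al. selects nothing with probability tending to one.

## 3 BEAK: Block E-values and Knockoffs

The inputs are a block length $K\le\min(T,n/10)$, levels $q,\delta\in(0,1)$, a tolerance $\eta>0$ and a stake $\lambda>0$. As in SEEK, an external dataset $\mathcal U$ supplies a knockoff sampler.

List the tuples as $O_1,\dots,O_n$, one trajectory after another. Each $O_t$ also carries an independent random seed, from which the sampler draws a knockoff $\widetilde{\mathbf S}$ given $(\mathbf S,A)$.

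Let $m=\lfloor(n/K-1)/4\rfloor$, and cut the list into consecutive blocks $\mathcal D_1,\dots,\mathcal D_{4m+1}$ of length $K$. The first $2m$ blocks form the *training sample* and the last $2m$ form the *test sample*. Each sample has $n_0=2mK\in[n/4,n/2]$ tuples. Sums over $l$ run over the test blocks.

**Step 1: Learning scores.** Fix a finite family $\mathcal T$ of tests. A test $h$ specifies a candidate variable $j_h$ and a set $I_h\subseteq[d]\setminus\{j_h\}$. Its response $Y$ is $R$ if $I_h=\emptyset$, and $\mathbf S'_{I_h}$ otherwise.

From $\mathcal U$ and the training sample, choose a score function $g_h$ with values in $[-1,1]$ and a weight $w_h\ge0$, with $\sum_hw_h\le1$. The general-purpose choice is the *knockoff contrast*

$$
g_h=f_h\{(\mathbf S,\widetilde{\mathbf S}),A,Y\}-f_h\{(\mathbf S,\widetilde{\mathbf S})_{\mathrm{swap}(j_h)},A,Y\},\tag{2}
$$

where $f_h$ takes values in $[0,1]$ and may come from any learning algorithm. Section 4.2 gives scores suited to linear systems.

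**Step 2: Computing e-values.** Put

$$
X_{h,l}=\sum_{t\in\mathcal D_l}g_h(O_t),\qquad Z_l=\max_{h\in\mathcal T}\Big(-\frac1{2\lambda}-X_{h,l}\Big)_+,\qquad \chi(x)=\log\{1+\max(\lambda x,-\tfrac12)\},
$$

and define

$$
D=n\eta+2\sum_lZ_l+4K\log(1/\delta),\qquad E_h=\exp\Big\{\frac12\sum_l\chi(X_{h,l})-\frac{\lambda D}2\Big\}.\tag{3}
$$

Truncation inside $\chi$ permits stakes much larger than $1/K$. It introduces a bias, which is offset by the single correction $D$. Because all tests share $D$, its last term involves no union bound over $\mathcal T$.

**Step 3: Selection.** Call a test *decisive* if $qw_hE_h\ge1$. Start from the empty set, and add $j_h$ whenever $h$ is decisive and $I_h$ is contained in the current set. The final result is the *core* $\widehat G_0$.

To enlarge the core, form a network whose nodes are a source, a sink, and the variables outside $\widehat G_0$. For an integer $k\ge0$, its arcs are as follows.

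- Each test with $j_h\notin\widehat G_0$ and $|I_h\setminus\widehat G_0|\le1$ gives an arc into $j_h$ of capacity $\lfloor qw_hE_h(|\widehat G_0|+k)\rfloor$. The arc starts at the element of $I_h\setminus\widehat G_0$, or at the source if that set is empty.
- Each variable has an arc of capacity one into the sink.

Take the largest $k$ for which an integral flow of value $k$ exists, and choose such a flow by a fixed rule. The output $\widehat G$ consists of $\widehat G_0$ and the $k$ variables that send flow to the sink.

In this way, the evidence on an arc must support every selection routed through it. The step takes at most $d$ maximum flow computations. With one test per variable and the reward as the only response, it reduces to weighted e-BH.

## 4 Theoretical Results

### 4.1 FDR and Type-I Error

**Condition 1 (Sampling).** The trajectories are i.i.d. and independent of $\mathcal U$.

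**Condition 2 (Distributional sufficiency).** The conditional laws of $R_t$ and of $\mathbf S_{t+1,G_M}$ given $(\mathbf S_t,A_t)$ do not vary with $t$, and depend on the state only through $\mathbf S_{t,G_M}$.

Both conditions hold under the assumptions of Theorem 1 of Ma et al. (2023). They allow a single trajectory, any initial law, and a behavior policy that changes over time.

Let $\bar P$ be the average of the laws of $O_t$ over the test sample. Under stationarity it is the stationary law. For $K=T$ it is the time-averaged law of a trajectory. Knockoffs should be built for $\bar P$. Define

$$
\theta_h=\int g_h\,d\bar P,\qquad \mathcal N=\{h\in\mathcal T:\ I_h\subseteq G_M,\ j_h\notin G_M\}.
$$

**Theorem 1 (FDR and type-I error).** *Under Conditions 1 and 2, for any inputs, scores and weights,*

$$
\max\big\{\mathrm{FDR}(\widehat G),\ \mathbb P(\widehat G_0\not\subseteq G_M)\big\}\le q+\delta+\frac{2\beta(K)}{\eta}+\mathbb P\Big(\max_{h\in\mathcal N}\theta_h>\eta\Big).\tag{4}
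$$

To compare (4) with (1), let $Q$ be the law of $(\mathbf S,\widetilde{\mathbf S},A)$ under $\bar P$ given $\mathcal U$. Let $Q_j$ be its image under the swap of coordinate $j$. Write $\widehat{\mathrm{KL}}_j$ for the log-likelihood ratio of $Q$ to $Q_j$, summed over $n'$ independent draws from $Q$. For the samplers of Barber et al. (2020), this is their observed KL divergence, which enters (1) with $n'=n/K$.

**Corollary 1.** *Suppose that Conditions 1 and 2 hold and the scores are of the form (2).*

*(a) If the knockoffs are exact, the last term of (4) is zero. Thus $q=\delta=q_0/3$ and $\eta\ge6\beta(K)/q_0$ give control at level $q_0$ with no remainder.*

*(b) For any sampler and any integer $n'\ge1$, the choice $\eta=2/\sqrt{n'}$ makes the bound (4) at most*

$$
q+\delta+2\,\mathbb P\Big(\max_{j\in\mathcal H_0}\widehat{\mathrm{KL}}_j>1\Big)+\sqrt{n'}\,\beta(K).
$$

For $n'=n/K$, the tolerance in (b) is $2\sqrt{K/n}$, which is below the signal level that SEEK requires. Taking $K=T$ removes the mixing term altogether, so non-ergodic systems are covered when $N\ge10$.

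### 4.2 Power Analysis

Throughout this section, $w_h=1/|\mathcal T|$ and $L=\log\{|\mathcal T|/(q\delta)\}$. We first give a guarantee for arbitrary scores and dynamics.

**Proposition 2.** *Suppose that Condition 1 holds, $n\ge4KL$ and $\lambda=\sqrt{L/(Kn)}$. With probability at least $1-2\delta-2\beta(K)/\eta$, every test with $\theta_h\ge5\eta+21\sqrt{KL/n}$ is decisive.*

The factor $\sqrt K$ can be removed when the scores are close to martingale differences. We show this in the linear model of Ma et al. (2023). Scale the variables so that $\|\mathbf S\|_\infty\le1$ and $|R|\le1$. Write $Y_0=R$ and $Y_i=S_i'$ for $i\in[d]$. Let $\mu_j=\mathbb E_{\bar P}(S_j\mid\mathbf S_{-j},A)$ and $r_j=S_j-\mu_j$.

**Condition 3 (Sparse linear system).** The process is stationary. Given $(\mathbf S,A)$ and the earlier history, $Y_i$ has mean $\mathbf S^\top\mathbf b_i^{(A)}$, where each $\mathbf b_i^{(a)}$ has at most $d_*$ nonzero entries and $d_*\ge1$. For some $\gamma\in(0,1]$ and all $a$ and $j$,

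$$
\lambda_{\min}\big[\mathbb E\{\mathbf S\mathbf S^\top\mathbb I(A=a)\}\big]\ge\gamma,\qquad \mathbb E\{r_j^2\,\mathbb I(A=a)\}\ge\gamma .
$$

Both inequalities follow from the eigenvalue condition of Ma et al. For the second, note that an exact knockoff satisfies $\mathbb E\{(S_j-\widetilde S_j)^2\mathbb I(A=a)\}\le4\mathbb E\{r_j^2\mathbb I(A=a)\}$.

Let $\widehat\mu_j(\mathbf S_{-j},A)\in[-1,1]$ be an estimate of $\mu_j$ computed from $\mathcal U$, such as the conditional mean in the knockoff model. We treat it as fixed, and put $\widehat r_j=S_j-\widehat\mu_j$ and $\varepsilon_\mu=\max_j\mathbb E_{\bar P}|\widehat\mu_j-\mu_j|$. Let $\widehat{\mathbf b}_i^{(a)}$ minimize

$$
\frac1{2n_0}\sum_{t\le n_0}\mathbb I(A_t=a)(Y_{t,i}-\mathbf S_t^\top\mathbf b)^2+\omega\|\mathbf b\|_1,\qquad\omega=12\sqrt{L/n}.
$$

We use the $2|\mathcal A|d^2$ tests $h=(j,i,a,s)$ with $j\in[d]$, $i\in\{0,\dots,d\}\setminus\{j\}$, $a\in\mathcal A$ and $s=\pm1$. Here $j_h=j$ and $I_h=\{i\}\setminus\{0\}$. Writing $\widehat{\mathbf b}=\widehat{\mathbf b}_i^{(a)}$, and $\Pi$ for the projection onto $[-1,1]$, set

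$$
g_h=\frac s4\,\mathbb I(s\widehat b_j\ge-K^{-1/2})\,\mathbb I(A=a)\,\widehat r_j\big\{Y_i-\Pi(\mathbf S^\top\widehat{\mathbf b}-\widehat b_j\widehat r_j)\big\}.\tag{5}
$$

By Lemma 4 below, these scores have $|\theta_h|\le\varepsilon_\mu/2$ on $\mathcal N$ whether or not the system is linear. Theorem 1 therefore continues to protect against false selections if the linear model is wrong.

**Condition 4 (Signal strength $\Delta$).** Draw an edge $j\to i$ whenever $\max_a|b^{(a)}_{i,j}|\ge\Delta$. Every $j\in G_M$ has a directed path to the reward node $0$.

This is the path condition of Ma et al., with the threshold left free.

**Theorem 2 (Exact recovery).** *Suppose that Conditions 1–3 hold and the scores are (5). Take $\eta\ge\max\{\sqrt{L/n},\beta(K)/\delta\}$ and $\lambda=L/(n\Delta_n)$, where*

$$
\Delta_n=\eta+\frac{K\log(1/\delta)+2\kappa L}{n},\qquad\kappa=\min\big\{K,\,4\sqrt{K(L+\log n)}\big\}.
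$$

*Assume that*

$$
d_*\big(\sqrt{KL/n}+\eta+\varepsilon_\mu\big)\le\gamma/1500,\tag{6}
$$

*and that Condition 4 holds with $\Delta=1024\Delta_n/\gamma$. Then*

$$
\mathbb P(\widehat G_0=G_M)\ge1-q-20\delta,\qquad\mathbb P(\widehat G\supseteq G_M)\ge1-12\delta,\qquad\mathrm{FDR}(\widehat G)\le q+8\delta .
$$

We make three comments.

- Fix $q$, $\delta$ and $|\mathcal A|$, and use the value of $K$ prescribed for SEEK under exponential mixing. Then one may take $\Delta_n=O\{\sqrt{(\log d)/n}+K(\log d)/n\}$. Under (6), this is never of larger order than the threshold for SEEK. It is smaller by a factor of order at least $\sqrt{d_*K}$ once $n\ge K^2\log d$.
- The first part of (6) corresponds to the sparsity condition of Ma et al. The last part asks only for $\varepsilon_\mu\lesssim1/d_*$, so the accuracy of the covariate model need not improve with $n$.
- Letting $q,\delta\to0$ gives selection consistency for a single procedure, with no condition linking $q$ and $d_0$.

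### 4.3 Optimality

Fix $\bar\beta(1),\dots,\bar\beta(T-1)\in[0,1]$, set $\bar\beta(T)=0$, and define

$$
\psi_n=\min_{1\le K\le T}\{K/n+\bar\beta(K)\}.
$$

Let $\mathfrak M(\bar\beta)$ be the class of stationary MDPs that satisfy Condition 2 and have one action, rewards in $[-1,1]$, states uniform on $[-1,1]^d$, and $\beta(k)\le\bar\beta(k)$ for all $k\le T$. Exact knockoffs are available throughout this class.

Let $P_j^\Delta$ be the member in which the states are i.i.d. and $R\in\{-1,1\}$ has conditional mean $\Delta S_j$. It has $G_M=\{j\}$, and it satisfies Conditions 3 and 4 with $d_*=1$ and $\gamma=1/3$.

**Theorem 3 (Lower bound).** *Let $d\ge4$ and $0<\Delta\le1$. Consider any procedure, possibly randomized, which may use the state distribution and any fixed finite amount of independent unlabeled trajectory data. Suppose that its FDR is at most $1/4$ on $\mathfrak M(\bar\beta)$, and that for every $j$ it returns $\{j\}$ with probability at least $3/4$ under $P_j^\Delta$. Then*

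$$
\Delta\ge\max\Big\{\sqrt{\frac{3\log d}{4n}},\ \frac{\psi_n}4\Big\}.
$$

**Corollary 2.** *Fix $|\mathcal A|$ and $\gamma$, and suppose that the stationary state-action law is known. There are constants $c,C>0$ with the following property. If $d\ge4$, $n\ge\log^5(dn)$ and $d_*^2\psi_n\log d\le c$, then BEAK can be tuned so that, for all stationary MDPs with $\|\mathbf S\|_\infty,|R|\le1$ and $\beta\le\bar\beta$ that satisfy Conditions 1 and 2:*

*(a) $\widehat G_0$ has type-I error, and hence FDR, at most $1/4$;*

*(b) $\mathbb P(\widehat G_0=G_M)\ge3/4$ whenever Conditions 3 and 4 hold with $\Delta=C\{\sqrt{(\log d)/n}+\psi_n\}$.*

By Theorem 3, the order of $\Delta$ in (b) cannot be improved, even for $d_*=1$.

The tuning uses an upper bound on the mixing coefficient, as does the theory for SEEK. Theorem 3 shows that this cannot be avoided for free. Its alternatives have independent observations, so a procedure that is valid on $\mathfrak M(\bar\beta)$ incurs the cost $\psi_n$ even when the data show no dependence.

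## References

Agarwal, A. and Duchi, J. C. (2013). The generalization ability of online algorithms for dependent data. *IEEE Trans. Inform. Theory* 59, 573–587.

Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.* 48, 1409–1431.

Barber, R. F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 1705–1732.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* 2, 107–144.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 551–577.

Chi, C.-M., Fan, Y., Ing, C.-K. and Lv, J. (2021). High-dimensional knockoffs inference for time series data. arXiv:2112.09851.

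Goeman, J. J. and Solari, A. (2010). The sequential rejection principle of familywise error control. *Ann. Statist.* 38, 3782–3810.

Grünwald, P., Henzi, A. and Lardy, T. (2024). Anytime-valid tests of conditional independence under model-X. *J. Amer. Statist. Assoc.* 119.

Ma, T., Zhu, J., Cai, H., Qi, Z., Chen, Y., Shi, C. and Laber, E. B. (2023). Sequential knockoffs for variable selection in reinforcement learning. arXiv:2303.14281.

Mirzaei, E., Maurer, A., Kostic, V. R. and Pontil, M. (2025). An empirical Bernstein inequality for dependent data in Hilbert spaces and applications. arXiv:2507.07826.

Shaer, S., Maman, G. and Romano, Y. (2023). Model-X sequential testing for conditional independence via testing by betting. *AISTATS*.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

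Shi, J. and Shah, R. D. (2026). Conditional independence testing in time series. arXiv:2609.20772.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. B* 84, 822–852.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86, 1–27.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 94–116.

Ziemann, I., Tu, S., Pappas, G. J. and Matni, N. (2023). The noise level in linear regression with dependent data. *NeurIPS*.

# Supplementary Materials

## A Proofs

Let $\mathcal F_l$ be the $\sigma$-field generated by $\mathcal U$ and the blocks $\mathcal D_1,\dots,\mathcal D_l$, with $\mathcal F_{-1}=\mathcal F_0=\sigma(\mathcal U)$. The scores and weights are $\mathcal F_{2m}$-measurable, and $\mathcal F_{2m}\subseteq\mathcal F_{l-2}$ for every test block $l$.

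### A.1 Auxiliary Lemmas

**Lemma 1 (Selection).** *For any nonnegative values of the $E_h$,*

$$
\max\Big\{\mathbb I(\widehat G_0\not\subseteq G_M),\ \frac{|\widehat G\setminus G_M|}{|\widehat G|\vee1}\Big\}\le q\sum_{h\in\mathcal N}w_hE_h .
$$

*Proof.* We may assume that the right side is below one, so no test in $\mathcal N$ is decisive. The first null variable to enter the core would have to enter through such a test. Hence $\widehat G_0\subseteq G_M$.

The null variables send $|\widehat G\setminus G_M|$ units of flow to the sink. By conservation, at least this much flow enters $\mathcal H_0$ along arcs that start at the source or in $G_M$. Since $\widehat G_0\subseteq G_M$, each such arc comes from a test in $\mathcal N$. Its capacity is at most $qw_hE_h|\widehat G|$. Summing over these arcs gives the claim. ∎

**Lemma 2 (Alternating blocks).** *Let $V_l$ be $\mathcal F_l$-measurable, with $\mathbb E(e^{V_l}\mid\mathcal F_{l-2})\le1$ for $l_0\le l\le l_1$. Then*

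$$
\mathbb E\Big\{\exp\Big(\frac12\sum_{l=l_0}^{l_1}V_l\Big)\,\Big|\,\mathcal F_{l_0-2}\Big\}\le1.
$$

*Proof.* By iterated conditioning, the products of $e^{V_l}$ over odd $l$ and over even $l$ each have conditional mean at most one. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 3 (Common drift).** *Under Condition 1, there is a random variable $\Phi\ge0$ with $\mathbb E\Phi\le2n_0\beta(K)$ and the following property. Let $f$ be any function chosen $\mathcal F_{2m}$-measurably with $|f|\le1$. Put $X_l=\sum_{t\in\mathcal D_l}f(O_t)$ and $x_l=\mathbb E(X_l\mid\mathcal F_{l-2})$. Then:*

*(a) $|\sum_lx_l-n_0\int f\,d\bar P|\le\Phi$;*

*(b) for any $y>0$, with probability at least $1-2e^{-y}$ given $\mathcal F_{2m}$,*

$$
\Big|\sum_lX_l-n_0\int f\,d\bar P\Big|\le\Phi+2\sqrt{Kn_0y}.
$$

*For nonrandom $f$, the same holds unconditionally for the training sample, with its own average law and its own variable $\Phi'$.*

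*Proof.* For $t\in\mathcal D_l$, let $\phi_t$ be the total variation distance between the law of $O_t$ and its conditional law given $\mathcal F_{l-2}$.

The tuples that generate $\mathcal F_{l-2}$ have index at most $t-K-1$. If $O_t$ starts at time $u$ of its trajectory, then those in the same trajectory involve only times up to $u-K$. There are no such tuples when $K=T$. The other trajectories, the seeds and $\mathcal U$ are independent of this trajectory. Hence $\mathbb E\phi_t\le\beta(K)$, and (a) holds with $\Phi=2\sum_t\phi_t$, summed over the test sample.

By Hoeffding's lemma, Lemma 2 applies to $V_l=z(X_l-x_l)-z^2K^2/2$ for every real $z$. This gives

$$
\mathbb E\Big[\exp\Big\{\frac z2\sum_l(X_l-x_l)\Big\}\,\Big|\,\mathcal F_{2m}\Big]\le\exp(z^2n_0K/4).
$$

The Chernoff bound yields $|\sum_l(X_l-x_l)|\le2\sqrt{Kn_0y}$ with probability at least $1-2e^{-y}$. Together with (a), this proves (b). The argument for the training sample is identical. ∎

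**Lemma 4 (Null scores).** *Under Condition 2, let $h\in\mathcal N$ and $j=j_h$. Then $|\theta_h|\le d_{\mathrm{TV}}(Q,Q_j)$ for the scores (2), and $|\theta_h|\le\varepsilon_\mu/2$ for the scores (5).*

*Proof.* The conditional law of the response given $(\mathbf S,\widetilde{\mathbf S},A)$ is the same at all times, so it is also the conditional law under $\bar P$. It depends only on $(\mathbf S_{G_M},A)$, which the swap of $j$ leaves unchanged.

For (2), integrating out the response gives $\theta_h=\int\bar f\,d(Q-Q_j)$ for a function $\bar f$ with values in $[0,1]$. The first bound follows.

In (5), the argument of $\Pi$ does not depend on $S_j$. Integrating out the response therefore gives $\theta_h=\frac14\mathbb E_{\bar P}\{\widehat r_jF(\mathbf S_{-j},A)\}$ with $|F|\le2$. Since $\mathbb E_{\bar P}(r_jF)=0$, the second bound follows. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

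*Proof of Theorem 1.* Put $x_{h,l}=\mathbb E(X_{h,l}\mid\mathcal F_{l-2})$ and $z_l=\mathbb E(Z_l\mid\mathcal F_{l-2})$. By the definition of $Z_l$,

$$
e^{\chi(X_{h,l})}\le1+\lambda X_{h,l}+\lambda Z_l .
$$

The conditional mean of the left side given $\mathcal F_{l-2}$ is thus at most $\exp(\lambda x_{h,l}+\lambda z_l)$. By Lemma 2,

$$
M_h=\exp\Big[\frac12\sum_l\{\chi(X_{h,l})-\lambda x_{h,l}-\lambda z_l\}\Big]\quad\text{satisfies}\quad\mathbb E(M_h\mid\mathcal F_{2m})\le1 .
$$

Next, $0\le Z_l\le K$, and $e^{-y}\le1-y/2$ on $[0,1]$. So Lemma 2 also applies to $V_l=z_l/(2K)-Z_l/K$. By Markov's inequality, with probability at least $1-\delta$,

$$
\sum_lz_l\le2\sum_lZ_l+4K\log(1/\delta).\tag{7}
$$

Let $\Omega$ be the event that (7) holds, $\Phi\le n_0\eta$, and $\theta_h\le\eta$ for all $h\in\mathcal N$. Then $\mathbb P(\Omega^c)$ is at most the sum of the last three terms in (4).

On $\Omega$, Lemma 3(a) gives $\sum_lx_{h,l}\le2n_0\eta\le n\eta$ for every $h\in\mathcal N$. With (7), this yields $\sum_l(x_{h,l}+z_l)\le D$, and hence $E_h\le M_h$. Both quantities on the left side of Lemma 1 are therefore at most

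$$
\mathbb I(\Omega^c)+q\sum_{h\in\mathcal N}w_hM_h.
$$

The weights are $\mathcal F_{2m}$-measurable and sum to at most one, so taking expectations proves (4). ∎

*Proof of Corollary 1.* Part (a) follows from Lemma 4.

For (b), condition on $\mathcal U$, and let $\rho_j$ be the Hellinger affinity of $Q$ and $Q_j$. Suppose that $\mathbb P(\max_{j\in\mathcal H_0}\widehat{\mathrm{KL}}_j>1\mid\mathcal U)\le1/2$. For every $j\in\mathcal H_0$, we then have

$$
\rho_j^{n'}=\mathbb E\{\exp(-\widehat{\mathrm{KL}}_j/2)\mid\mathcal U\}\ge e^{-1/2}/2.
$$

Consequently,

$$
d_{\mathrm{TV}}(Q,Q_j)^2\le1-\rho_j^2\le-2\log\rho_j\le(1+2\log2)/n'<\eta^2 .
$$

By Markov's inequality, the supposition fails with probability at most $2\mathbb P(\max_{j\in\mathcal H_0}\widehat{\mathrm{KL}}_j>1)$. Now apply Lemma 4 and Theorem 1. ∎

### A.3 Proofs of Proposition 2 and Theorem 2

The function $\chi$ is nondecreasing, and

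$$
\chi(x)\ge\lambda x-\lambda^2x^2\qquad\text{for all real }x.\tag{8}
$$

Indeed, $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, while $\log(1/2)>-3/4>y-y^2$ for $y<-1/2$. We also use that $|\mathcal T|e^{-L}\le\delta$, and that a test is decisive if $\log E_h\ge L$.

*Proof of Proposition 2.* Put $y=\lambda K=\sqrt{KL/n}\le1/2$. Since $|X_{h,l}|\le K$, every $Z_l$ is zero and $\sum_lX_{h,l}^2\le n_0K$. Also $D/n_0\le4\eta+16y^2\le4\eta+8y$.

By Lemma 3(b), with the stated probability, $\sum_lX_{h,l}\ge n_0(\theta_h-\eta-4y)$ for all $h$. When $\theta_h\ge5\eta+21y$, inequality (8) then gives

$$
2\log E_h\ge\lambda n_0(\theta_h-5\eta-13y)\ge8\lambda n_0y\ge2L .\qquad∎
$$

*Proof of Theorem 2.* The proof has four parts. We bound the LASSO error, decompose the scores, show that no truncation occurs, and show that every strong edge has a decisive test.

**Part I: The LASSO error.** Fix $(i,a)$. Write $\mathbf b=\mathbf b_i^{(a)}$ and $\varepsilon_t=\mathbb I(A_t=a)(Y_{t,i}-\mathbf S_t^\top\mathbf b)$. Then $|\varepsilon_t|\le2$, and $\varepsilon_t$ has mean zero given $O_1,\dots,O_{t-1},\mathbf S_t,A_t$.

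By Azuma's inequality and a union bound, with probability at least $1-2\delta$, for all $(i,a)$,

$$
\Big\|n_0^{-1}\sum_{t\le n_0}\mathbf S_t\varepsilon_t\Big\|_\infty\le\sqrt{8L/n_0}\le\omega/2 .
$$

Let $\widehat\Sigma=n_0^{-1}\sum_{t\le n_0}\mathbb I(A_t=a)\mathbf S_t\mathbf S_t^\top$. We have $\mathbb P(\Phi'>n_0\eta)\le2\delta$. By Lemma 3(b) and (6), with probability at least $1-3\delta$, for all $a$, every entry of $\widehat\Sigma-\mathbb E\widehat\Sigma$ is bounded in absolute value by

$$
\eta+4\sqrt{KL/n}\le\gamma/(32d_*).\tag{9}
$$

Let $\Omega_1\in\mathcal F_{2m}$ be the intersection of these two events, so that $\mathbb P(\Omega_1^c)\le5\delta$.

On $\Omega_1$ we use the standard LASSO argument (Bickel et al., 2009). Let $\mathbf v=\widehat{\mathbf b}-\mathbf b$, and let $J$ be the support of $\mathbf b$. Comparing the objective at $\widehat{\mathbf b}$ and at $\mathbf b$ gives

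$$
\mathbf v^\top\widehat\Sigma\mathbf v\le3\omega\|\mathbf v_J\|_1-\omega\|\mathbf v_{J^c}\|_1 .
$$

Thus $\|\mathbf v\|_1\le4\sqrt{d_*}\|\mathbf v\|_2$, and (9) implies $\mathbf v^\top\widehat\Sigma\mathbf v\ge\gamma\|\mathbf v\|_2^2/2$. It follows that $\|\mathbf v\|_2\le6\omega\sqrt{d_*}/\gamma$ and $\|\mathbf v\|_1\le288d_*\sqrt{L/n}/\gamma$. By (6),

$$
\|\mathbf v\|_1\le K^{-1/2},\qquad\varepsilon_\mu\|\mathbf v\|_1\le\eta.\tag{10}
$$

From now on we work on $\Omega_1$ and apply concentration inequalities conditionally on $\mathcal F_{2m}$.

**Part II: Decomposing the scores.** A test with $s\widehat b_j<-K^{-1/2}$ has $g_h=0$. For any other test, $g_h=\zeta+\nu_1+\nu_2$, where $\zeta=s\widehat r_j\varepsilon/4$ and

$$
\begin{aligned}
\nu_1&=\tfrac s4\,\mathbb I(A=a)\,\widehat r_j\{\mathbf S^\top\mathbf b-\Pi(\mathbf S^\top\mathbf b-b_j\widehat r_j)\},\\
\nu_2&=\tfrac s4\,\mathbb I(A=a)\,\widehat r_j\{\Pi(\mathbf S^\top\mathbf b-b_j\widehat r_j)-\Pi(\mathbf S^\top\widehat{\mathbf b}-\widehat b_j\widehat r_j)\}.
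\end{aligned}
$$

Over the test sample, the variables $\zeta(O_t)$ are martingale differences bounded by one.

Consider $\nu_2$. The two arguments of $\Pi$ are the inner products of $\mathbf b$ and $\widehat{\mathbf b}$ with the vector obtained from $\mathbf S$ by replacing $S_j$ with $\widehat\mu_j$. The term in braces is therefore a function of $(\mathbf S_{-j},A)$ bounded by $\|\mathbf v\|_1$. Since $r_j$ is orthogonal to such functions, (10) gives

$$
|\nu_2|\le K^{-1/2}/2,\qquad|\mathbb E_{\bar P}\nu_2|\le\varepsilon_\mu\|\mathbf v\|_1/4\le\eta/4.\tag{11}
$$

Consider $\nu_1$. On $\{A=a\}$, the quantity $\mathbf S^\top\mathbf b$ is a conditional mean of $Y_i$, so it lies in $[-1,1]$ almost surely. Since $\Pi$ is nondecreasing and 1-Lipschitz, and $\widehat r_j^{\,2}\le4$,

$$
\nu_1\text{ lies between }0\text{ and }sb_j.\tag{12}
$$

On the same event, $\mathbf S^\top\mathbf b-b_jr_j=\mathbb E(Y_i\mid\mathbf S_{-j},A)$ also lies in $[-1,1]$. Put $e=\widehat\mu_j-\mu_j$. Then

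$$
\Pi(\mathbf S^\top\mathbf b-b_j\widehat r_j)=\mathbf S^\top\mathbf b-b_jr_j+e',
$$

where $e'$ is a function of $(\mathbf S_{-j},A)$ with $|e'|\le|b_je|$. If $s$ is the sign of $b_j$, it follows that

$$
4\,\mathbb E_{\bar P}\nu_1=s\,\mathbb E_{\bar P}\{\mathbb I(A=a)(r_j-e)(b_jr_j-e')\}\ge|b_j|(\gamma-2\varepsilon_\mu)\ge\gamma|b_j|/2.\tag{13}
$$

If $h\in\mathcal N$, then $\mathbb E(Y_i\mid\mathbf S,A)$ does not depend on $S_j$. Hence

$$
0=\mathbb E\{\mathbb I(A=a)r_jY_i\}=b_j\,\mathbb E\{\mathbb I(A=a)r_j^2\},
$$

so $b_j=0$ and $\nu_1=0$. By (11), $\theta_h\le\eta$ on $\Omega_1$. Theorem 1 now gives

$$
\max\{\mathrm{FDR}(\widehat G),\mathbb P(\widehat G_0\not\subseteq G_M)\}\le q+8\delta.\tag{14}
$$

**Part III: No truncation occurs.** Let $W_l=\sum_{t\in\mathcal D_l}\zeta(O_t)$. By Azuma's inequality, with probability at least $1-\delta$, we have $W_l\ge-\sqrt{2K(L+\log n)}$ for all tests and all test blocks.

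If $s\widehat b_j\ge-K^{-1/2}$, then (10) gives $sb_j\ge-2K^{-1/2}$. By (11) and (12),

$$
X_{h,l}\ge W_l-\tfrac52\sqrt K\ge-4\sqrt{K(L+\log n)} .
$$

The remaining tests have $X_{h,l}=0$, and $X_{h,l}\ge-K$ always holds. So $X_{h,l}\ge-\kappa$ for all $h$ and $l$. Since $1/(2\lambda)=n\Delta_n/(2L)\ge\kappa$, every $Z_l$ is zero. Therefore

$$
\lambda D=\lambda\{n\eta+4K\log(1/\delta)\}\le4L.\tag{15}
$$

**Part IV: Strong edges are decisive.** Consider a test with $sb_j\ge\Delta$. By (10), it satisfies $s\widehat b_j\ge-K^{-1/2}$. Define

$$
\nu=\frac{\Delta}{|b_j|}\nu_1+\nu_2,\qquad X_l'=W_l+\sum_{t\in\mathcal D_l}\nu(O_t).
$$

By (11)–(13),

$$
X_{h,l}\ge X_l',\qquad|\nu|\le\Delta+K^{-1/2},\qquad\mathbb E_{\bar P}\nu\ge\gamma\Delta/8-\eta/4.
$$

We need one moment bound. For all real $z$, we have $\mathbb E(e^{zW_l}\mid\mathcal F_{l-1})\le e^{z^2K/2}$. Integrating over $z\sim N(0,1/(2K))$ gives $\mathbb E\{e^{W_l^2/(4K)}\mid\mathcal F_{l-1}\}\le\sqrt2$.

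The following bounds hold simultaneously for all tests with $sb_j\ge\Delta$, outside events of the stated probabilities.

- By Azuma's inequality, $\sum_lW_l\ge-\sqrt{2n_0L}$, except with probability $\delta$.
- By the moment bound and Markov's inequality, $\sum_lW_l^2\le2n_0+4KL$, except with probability $\delta$.
- By Lemma 3(b) and $\mathbb P(\Phi>n_0\eta)\le2\delta$, except with probability $4\delta$,
$$\sum_l\sum_{t\in\mathcal D_l}\nu(O_t)\ge n_0\,\mathbb E_{\bar P}\nu-(\Delta+K^{-1/2})\big(n_0\eta+2\sqrt{Kn_0L}\big).$$

By (6), $n_0\eta+2\sqrt{Kn_0L}\le\gamma n_0/16$ and $8KL\le n$. Using also $\sqrt{nL}\le n\eta$ and $n/4\le n_0\le n/2$, we obtain

$$
\begin{aligned}
\sum_lX_l'&\ge\frac{n_0\gamma\Delta}{16}-\frac54n_0\eta-(2+\sqrt2)\sqrt{n_0L}\ \ge\ \frac{n\gamma\Delta}{64}-4n\eta,\\
\sum_l(X_l')^2&\le2\sum_lW_l^2+4n_0K(\Delta^2+K^{-1})\ \le\ 5n+2nK\Delta^2 .
\end{aligned}
$$

Substitute $\lambda=L/(n\Delta_n)$ and $\Delta=1024\Delta_n/\gamma$. The first line gives $\lambda\sum_lX_l'\ge12L$. Since $\Delta_n^2\ge L/n$, the second line and (6) give

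$$
\lambda^2\sum_l(X_l')^2\le5L+2(1024/\gamma)^2KL^2/n\le6L .
$$

By the monotonicity of $\chi$, together with (8) and (15),

$$
2\log E_h\ge12L-6L-4L=2L.
$$

So the test is decisive.

The exceptional events in Parts I, III and IV have total probability at most $12\delta$. Outside them, every edge between distinct nodes in Condition 4 has a decisive test. Induction along the paths to the reward gives $G_M\subseteq\widehat G_0\subseteq\widehat G$. Together with (14), this proves the theorem. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Write $\widehat G$ for the output of the procedure.

**Part I: The dimension term.** Let $P_0$ have i.i.d. uniform states and independent fair signs as rewards. Unlabeled data have the same law under $P_0$ and under every $P_j^\Delta$. Bounding KL divergence by $\chi^2$ divergence for each reward shows that the divergence of the data law under $P_j^\Delta$ from that under $P_0$ is at most $n\Delta^2/3$. Fano's inequality gives

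$$
\frac34\le\frac{n\Delta^2/3+\log2}{\log d}.
$$

As $d\ge4$, this implies $\Delta^2\ge3\log d/(4n)$.

**Part II: A rare regime.** We construct MDPs in which variable 3 is null, but appears to affect the reward except during a rare regime.

Let $k$ be the smallest integer in $[1,T]$ with $\bar\beta(k)<2\Delta$. It exists because $\bar\beta(T)=0$. Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d. Bernoulli$(p)$, where $(1-p)^k=1/(1+\Delta)$, and put

$$
J_t=\max_{0\le i<k}(k-i)\xi_{t-i}.
$$

This is a stationary Markov chain: $J_t=k$ if $\xi_t=1$, and $J_t=(J_{t-1}-1)_+$ otherwise. It has $\mathbb P(J_t\ne0)=\Delta/(1+\Delta)$.

Its mixing coefficient at lag $l$ is the total variation distance between the law of $(J_0,J_l)$ and the product of its marginals. This is zero for $l\ge k$. For $l<k$, both laws give mass at least $1-2\Delta$ to $(0,0)$, so the coefficient is at most $2\Delta\le\bar\beta(l)$.

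Given $J_t=x$, draw $V_t\in[-1,1]$ from the density

$$
f_x(v)=\begin{cases}(1+\Delta v)/2,&x=0,\\(1-v)/2,&x\ne0.\end{cases}
$$

The marginal law of $V_t$ is then uniform.

For each $v$, split $[0,1)$ into consecutive intervals $I_0(v),\dots,I_k(v)$, where $I_x(v)$ has length $\mathbb P(J_t=x\mid V_t=v)$. Draw $U_t$ uniformly from $I_{J_t}(V_t)$. All draws use fresh randomness at each time. The pair $(V_t,U_t)$ is uniform on $[-1,1]\times[0,1)$, and it determines $J_t$.

**Part III: Hiding the regime in the state.** Split $[-1,1]$ into $M$ equal cells. A *key* assigns to each cell $c$ a sign $\sigma_c$ and a shift $u_c\in[0,1)$.

Given a key, draw $S_{t,1}$ and $S_{t,4},\dots,S_{t,d}$ uniformly on $[-1,1]$, independently of each other, across time, and of $(J,V,U)$. With $c$ the cell containing $S_{t,1}$, set

$$
R_t=\sigma_c,\qquad S_{t,2}=2\{(U_t+u_c)\bmod1\}-1,\qquad S_{t,3}=\sigma_cV_t .
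$$

For every key, this process belongs to $\mathfrak M(\bar\beta)$, for the following reasons.

- The state $\mathbf S_t$ is uniform on $[-1,1]^d$.
- The state determines $(V_t,U_t)$ and hence $J_t$. The next state is a function of $J_t$ and fresh randomness. So the process is a stationary MDP.
- Each $(\mathbf S_t,R_t)$ is a function of $J_t$ and noise that is independent across time. Its mixing coefficients are therefore at most those of $(J_t)$.
- The reward is a function of $S_{t,1}$, and $S_{t+1,1}$ is independent of $\mathbf S_t$. So Condition 2 holds with $G_M=\{1\}$, or with $G_M=\emptyset$ if all signs agree.

In particular, the output $\{3\}$ has false discovery proportion one. FDR control gives $\mathbb P(\widehat G=\{3\})\le1/4$ for every key.

**Part IV: Comparison with $P_3^\Delta$.** Draw the signs and shifts of the key independently and uniformly. The bound of $1/4$ still holds under this mixture.

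Let $\mathcal C$ be the event that the first coordinates of all observed states, labeled or not, fall in distinct cells. It has the same probability under the mixture and under $P_3^\Delta$, and this probability tends to one as $M\to\infty$.

Let $\mathcal J$ be the event that $J_0=\dots=J_T=0$ in each of the $N$ labeled trajectories. It is independent of the first coordinates. Since $k\le T$,

$$
\mathbb P(\mathcal J)=(1-p)^{N(T+k)}=(1+\Delta)^{-N(T+k)/k}\ge e^{-2n\Delta/k}.
$$

Condition on all first coordinates and all paths of $J$, and suppose that $\mathcal C\cap\mathcal J$ occurs. Each observed state then uses its own independent sign and shift, so the observations are independent across time and trajectories. Their laws are as follows.

- The coordinate $S_{t,2}$ is uniform and independent of the other observed variables.
- In labeled trajectories, $(R_t,S_{t,3})$ has density $(1+\Delta rs)/4$ at $(r,s)\in\{-1,1\}\times[-1,1]$.
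- In unlabeled trajectories, $S_{t,3}$ is uniform whatever the value of $J_t$, because $f_x(v)+f_x(-v)=1$.

This is exactly the conditional law of the data under $P_3^\Delta$ given the first coordinates. Therefore

$$
\frac14\ge\mathbb P(\mathcal J)\,P_3^\Delta(\widehat G=\{3\},\,\mathcal C)\ge e^{-2n\Delta/k}\Big\{\frac34-\mathbb P(\mathcal C^c)\Big\}.
$$

Letting $M\to\infty$ gives $2n\Delta/k\ge\log3>1$. Thus $k/n<2\Delta$. Since also $\bar\beta(k)<2\Delta$, we conclude that $\psi_n<4\Delta$. ∎

*Proof of Corollary 2.* Use the scores (5) with $\widehat\mu_j=\mu_j$. Take $q=1/20$ and $\delta=1/100$, so that $L\asymp\log d$. Let $K$ attain the minimum in $\psi_n$, let $\eta=\max\{\sqrt{L/n},\bar\beta(K)/\delta\}$, and choose $\lambda$ as in Theorem 2.

Both $K/n$ and $\bar\beta(K)$ are at most $\psi_n$. For small enough $c$, it follows that $K\le n/10$ and that (6) holds. Theorem 1 and Lemma 4 bound the type-I error by $q+3\delta<1/4$, which proves (a).

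For (b), the arithmetic–geometric mean inequality gives

$$
\frac{\kappa L}n\le\frac{2K}n+\frac{2L^2(L+\log n)}n .
$$

The last term is $O(\sqrt{L/n})$ when $n\ge\log^5(dn)$. Hence $\Delta_n=O\{\sqrt{(\log d)/n}+\psi_n\}$. Theorem 2 gives exact recovery with probability at least $1-q-20\delta=3/4$. ∎
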